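# False Discovery Rates of Independent Fake Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Kaufmann and Lederer select the edges of a Gaussian graphical model by letting each sample partial correlation compete with an independently drawn fake one. The outcomes of these competitions are dependent, so knockoff theory does not apply. We ask how much harm a network can do through this dependence. With a polylogarithmic number of observations beyond the dimension, the false discovery rate is at most an absolute constant times the target level, for every covariance matrix. For networks of vanishing density, the constant is asymptotically one, with no condition on degrees, eigenvalues or signal strengths. At any small positive density it can exceed one.

## 1 Introduction

Networks of genes, brain regions or species are commonly described by Gaussian graphical models. The data are $n$ independent draws from a $p$-dimensional normal distribution with positive definite covariance $\Sigma$. Write $\Omega$ for $\Sigma^{-1}$ rescaled to unit diagonal. Each of the $m=\binom p2$ pairs $e=\{i,j\}$ has partial correlation $\rho_e=-\Omega_{ij}$. The pairs with $\rho_e\ne0$ form the edge set $\mathcal E$, and the others are *null*. If a method selects $D$ pairs, of which $V$ are null, then
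$$\mathrm{FDP}=\frac V{D\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

Yu, Kaufmann and Lederer (2021) propose two very simple methods, KO and KO+, for keeping the FDR below a level $q$. They draw one fake partial correlation per pair from the null distribution and apply the thresholds of Barber and Candès (2015). Their simulations lead them to expect FDR control in general.

The fake edges are independent, while the sample partial correlations are not. But the dependence among the latter is governed by $\Omega$, the very matrix whose entries are being tested. This raises our question: **how far can a network inflate the FDR, given that it can create dependence only by having edges?**

Our answer has three parts.

1. The inflation is bounded in finite samples: KO+ has $\mathrm{FDR}\le Cq$ for every $\Sigma$ once $n\ge p+\log^5(p/q)$ (Theorem 3.1).
2. The inflation vanishes asymptotically for every network with $o(p^2)$ edges (Theorem 3.2).
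3. This density condition is sharp, at every level $q$ (Theorem 3.3). In particular, KO+ does not control the FDR in general.

Theorems 3.1 and 3.2 also contain guarantees for the procedure of Benjamini and Hochberg (1995), abbreviated BH.

**Related literature.** For general statistics, no bound $Cq$ is possible. Zhang (2026) shows that the knockoff+ threshold can have FDR near one on dependent, marginally symmetric scores. Dobriban (2026) shows that BH can exceed its level for two-sided Gaussian tests. Lei (2026) raises the lower bound to order $q\sqrt{\log(1/q)}$, and Wei (2026) gives an upper bound of order $q\log(1/q)$. Under arbitrary dependence, BH loses a factor of order $\log m$ (Benjamini and Yekutieli, 2001), and Drton and Perlman (2007) apply the corresponding correction to partial correlations.

The closest positive result is that of Liu (2013), who proves asymptotic control for a BH-type method that also allows $p>n$. He assumes bounded diagonals of $\Sigma$ and $\Sigma^{-1}$, a diverging number of strong edges, and $O(p^\alpha)$ non-negligible edges per node with $\alpha<1/2$. We need $n>p$ but none of these assumptions. Li and Maathuis (2021) and Fithian and Lei (2022) obtain exact control with different and more elaborate procedures.

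We borrow four devices:

- Second-moment bounds on a grid of thresholds appear in Liu (2013).
- Conditioning on all but one entry of the sample covariance appears in Fithian and Lei (2022).
- The leave-one-out count is that of Barber, Candès and Samworth (2020).
- Letting non-nulls move against nulls through a common factor is the mechanism of Dobriban (2026) and Lei (2026).

**Outline of the paper.** Section 2 explains why a new argument is needed. Section 3 states the procedures and results, and Section 4 discusses what remains open. The appendices contain intuition and all proofs.

## 2 Motivation

Knockoff theory requires the null signs to be independent fair coins, given the magnitudes and the other signs. The proof in Yu et al. (2021) shows that each null sign is fair and then treats the signs as independent. Li and Maathuis (2021) already noted a problem with the original version of that proof. The published exact statement is restricted to models in which conditional and marginal independence coincide, but independence of the signs fails there too.

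For example, take two large disjoint cliques whose internal partial correlations all equal $-1+o(1)$. By Lemma B.2 below, the sample partial correlations between the cliques are asymptotically perfectly correlated. If $u$ is their common p-value, the share of them that beat their fakes tends to $1-u$. This share is uniform on $(0,1)$, whereas independent signs would give $1/2$.

The example also suggests a safeguard. The cliques contain about as many easily detected edges as there are dependent null pairs, and those edges enlarge the denominator of the FDP. Our results show that a safeguard of this kind is present in every network.

## 3 Method

### 3.1 The KO Strategy

Let $S$ be the scatter matrix of the centered data, so that $S$ is Wishart with $n-1$ degrees of freedom. Put $\nu=n-p$ and $K=S^{-1}$, and fix $q\in(0,1)$.

*Step 1: Fake edges.* The sample partial correlation of $e=\{i,j\}$ is $R_e=-K_{ij}/\sqrt{K_{ii}K_{jj}}$. For a null pair, it has density proportional to $(1-r^2)^{(\nu-2)/2}$. Draw fakes $R_e^\circ$ from this density, independently of each other and of $S$.

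*Step 2: Competitions.* Let $\pi_e$ and $\pi_e^\circ$ be the two-sided p-values of $R_e$ and $R_e^\circ$. Call $e$ *positive* if $\pi_e<\pi_e^\circ$ and *negative* otherwise. Let $P(t)$ and $N(t)$ count the positive and negative pairs with $\pi_e\wedge\pi_e^\circ\le t$.

*Step 3: Threshold.* KO+ selects the pairs counted by $P(T)$, where
$$T=\max\{t\in\{\pi_e\wedge\pi_e^\circ\}_e:\ 1+N(t)\le qP(t)\},\qquad \max\emptyset=0.$$
KO omits the term $1$.

These are the procedures of Yu et al. on the p-value scale, with each unordered pair counted once. BH instead selects the pairs with $\pi_e\le T=qD/m$, where $D$ is the largest $j$ such that at least $j$ p-values are at most $qj/m$. KO+ selects either nothing or at least $1/q$ pairs. We call BH *floored* if it is likewise made to report nothing when $D<1/q$.

### 3.2 Mathematical Support

Throughout, $L=\log(p/q)$.

**Theorem 3.1 (Bounded inflation).** *There is an absolute constant $C$ such that, for all $p\ge2$, $q\in(0,1)$, $n\ge p+L^5$ and $\Sigma$, both KO+ and floored BH satisfy*
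$$\mathrm{FDR}\le Cq.$$

The numbers of discoveries in Lei's examples diverge, so the floor does not affect them. The theorem therefore separates partial correlations from general Gaussian statistics.

To describe when the constant is one, define the weighted density
$$\eta=\frac1m\sum_e\rho_e^2\ \le\ \min\Big\{\frac{|\mathcal E|}m,\ \frac{\lambda_{\max}(\Omega)}{p-1}\Big\}.$$
It is small for sparse networks, whatever their hubs, and also for dense networks with $\lambda_{\max}(\Omega)=o(p)$.

**Theorem 3.2 (Sparse networks).**

*(i) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, in the setting of Theorem 3.1 and for all $a\ge1$, each of KO, KO+ and BH satisfies*
$$\mathbb P(\mathrm{FDP}>q+\varepsilon,\ D\ge a)\le C_\varepsilon\Big(\eta+\frac1a+\sqrt{\frac{L^5}{n-p}}\Big).$$

*(ii) Fix $q$, and let $p\to\infty$, $(n-p)/\log^5p\to\infty$ and $\eta\to0$. Then KO+ satisfies $\limsup\mathrm{FDR}\le q$.*

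*(iii) If the assumption $\eta\to0$ is dropped in (ii), KO+ still satisfies $\limsup\mathbb E[\mathrm{FDP}\cdot1\{D\le s_pm\}]\le q$ for every sequence $s_p\to0$.*

Part (ii) includes networks that yield only a bounded number of discoveries, where the FDP does not concentrate. Part (iii) replaces sparsity of the unknown network by sparsity of the output.

**Theorem 3.3 (Dense networks).** *For every $q\in(0,1)$, every sufficiently small $s>0$, and any sample sizes $n\ge p+L^5$, there are models with $|\mathcal E|/m\to s$ as $p\to\infty$ for which KO and KO+ satisfy*
$$\liminf\mathrm{FDR}\ge q\,(1+s/25).$$

Hence, for the sample sizes of Theorem 3.2(ii), KO+ is asymptotically valid over all networks of density at most $s_p$ if and only if $s_p\to0$.

## 4 Discussion

Independent fake edges are not exact knockoffs, but their error is bounded for every network and negligible for large sparse ones. This is consistent with the simulations of Yu et al., which use sparse band graphs.

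Our proof does not give a practically useful value of $C$, and we do not claim that the exponent $5$ is optimal. We neither prove nor disprove the exact finite-sample inequality that Yu et al. state for their restricted class of models. We also do not know whether the floor on BH can be removed in Theorem 3.1.

## A Further Intuition

This section is heuristic and is not used in the proofs.

The statistics of $\{i,j\}$ and $\{i',j'\}$ are noticeably correlated only if the endpoints can be matched so that each match is an equality or a strong edge. So $k$ strong edges create at most about $m+k^2$ correlated couples of statistics. They also force $D\ge k$.

At a threshold $t\approx qD/m$, the number of false discoveries then has variance at most about $t(m+k^2)$. Dividing by $D^2$ gives at most $q(1/D+k/m)$. This is small for sparse networks with many discoveries, and it is $O(q^2)$ when $k\le qm$ and $D\ge1/q$.

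When $k>qm$, the threshold exceeds about $q^2$. In that range, the expected number of discoveries cannot stay proportional to $t$ over many scales. The threshold is therefore confined to a few scales, and the FDR can gain only a constant factor.

## B Proofs

We first establish five lemmas and then prove the theorems. All procedures are scale invariant, so we take $\Sigma^{-1}=\Omega$. Theorems 3.1 and 3.2(i) are trivial for bounded $L$, so we assume that $L$ is large and $\nu\ge L^5$. Constants are absolute unless stated otherwise. Put
$$\delta=20\sqrt{L/\nu},\qquad\gamma=L^{3/2}\nu^{-1/2}+e^{-3L}\le2/L,\qquad\zeta=e^{-20L},$$
and note that $m\le e^{2L}$. Let
$$Z_e=\sqrt\nu R_e,\qquad\mu_e=\sqrt\nu\rho_e,\qquad F_e(t)=\mathbb P(\pi_e\le t),$$
$$M(t)=\#\{e:\pi_e\le t\},\qquad\bar M=\mathbb EM,\qquad M^\circ(t)=\#\{e:\pi^\circ_e\le t\}.$$
A subscript $0$ restricts a count to the $m_0$ null pairs. Both $M$ and $M^\circ$ are at most $P+N$.

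### B.1 Dependence

Call $e$ *strong* if $|\rho_e|>\delta$. Let $k$ be the number of strong pairs, and let $h=\sum_{e\text{ strong}}\rho_e^2\le k\wedge\eta m$. For $e=\{i,j\}$ and $f=\{i',j'\}$, put
$$c_{ef}=|\Omega_{ii'}\Omega_{jj'}|+|\Omega_{ij'}\Omega_{ji'}|.$$
Call $e$ and $f$ *linked* if $c_{ef}>2\delta$. Let $d_e$ count the pairs linked to $e$, including $e$ itself.

**Lemma B.1 (Links need edges).**
$$d_e\le(k+1)^2,\qquad\sum_ed_e\le(p+2k)^2,\qquad\sum_{e,f\text{ linked}}c_{ef}^2\le4(p+2h)^2.$$

*Proof.* For linked $e,f$, label the nodes so that $|\Omega_{ii'}\Omega_{jj'}|\ge c_{ef}/2>\delta$. Both factors are at most one, so both exceed $\delta$. The positions $(i,i')$ and $(j,j')$ determine $(e,f)$. Now $\Omega$ has $p+2k$ entries of modulus above $\delta$, at most $k+1$ in each row, and their squares sum to $p+2h$. ∎

Let $\psi(z)=2(1-\Phi(z))$, and write $a\simeq b$ if $a\vee\zeta=(1+O(\gamma))(b\vee\zeta)$. For $z,z'\ge0$,
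$$|z-z'|=O\big((z+\sqrt L)\sqrt{L/\nu}\big)\quad\Longrightarrow\quad\psi(z)\simeq\psi(z').\tag1$$
For $z\le8\sqrt L$ this follows from $|(\log\psi)'(z)|\le1+z$. For larger $z$, both values are below $\zeta$.

**Lemma B.2 (Coupling).** *For any three or fewer pairs, there are jointly Gaussian standard normal variables $G_e$ with*
$$\operatorname{Cov}(G_e,G_f)=\frac{\Omega_{ii'}\Omega_{jj'}+\Omega_{ij'}\Omega_{ji'}}{\sqrt{(1+\rho_e^2)(1+\rho_f^2)}}$$
*such that, with probability $1-O(\zeta^2)$,*
$$Z_e=\mu_e+G_e+O\big((|\mu_e|+\sqrt L)\sqrt{L/\nu}\big),\qquad\pi_e\simeq\psi(|\mu_e+G_e|).$$
*For mutually unlinked pairs, the last display also holds with independent standard normal $G_e$. Moreover, $\pi_e\simeq\psi(|Z_e|)$ holds deterministically.*

*Proof.* Let $I$ consist of the $d\le6$ nodes involved, and let $u_i$ be the columns of $\Omega_{II}^{1/2}$. Then $K_{ij}=u_i^\top\mathcal W^{-1}u_j$, where $\mathcal W$ is standard Wishart with $\nu+d-1$ degrees of freedom. Its Bartlett factor has independent entries, standard normal below the diagonal and $\chi_{\nu+j}$ with $0\le j\le5$ on it (Muirhead, 1982, Section 3.2).

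By Cramér's theorem (Petrov, 1975, Chapter VIII), both tails of a standardized $\chi^2_{\nu+j}$ at $0\le y\le\nu^{1/6}$ equal the normal tail times $1+O((1+y^3)/\sqrt\nu)$. The quantile coupling with a standard normal $\xi$ therefore gives
$$\chi_{\nu+j}=\sqrt\nu+\xi/\sqrt2+O(L/\sqrt\nu)\quad\text{on }\{|\xi|\le10\sqrt L\}.$$
With probability $1-O(\zeta^2)$, all the normal variables involved are at most $10\sqrt L$ in modulus. Then
$$\nu\mathcal W^{-1}=\mathrm{Id}-Y/\sqrt\nu+O(L/\nu),$$
where $Y$ is symmetric with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

Set $G_e=u_i^\top Yu_j/\sqrt{1+\rho_e^2}$, which has the stated covariances. Expanding $R_e$ gives the formula for $Z_e$.

Applied in a model with a null pair, that formula and (1) show that the null tail of $|Z_e|$ at any $z$ is $\simeq\psi(z)$. Hence $\pi_e\simeq\psi(|Z_e|)$, and (1) gives $\pi_e\simeq\psi(|\mu_e+G_e|)$.

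For unlinked pairs, the covariance matrix is $\Gamma=\mathrm{Id}+O(\delta)$. Replacing $G$ by $\Gamma^{-1/2}G$ changes it by $O(L/\sqrt\nu)$ on the same event. ∎

For standard normal $G$, let $\Psi_\mu(t)=\mathbb P(\psi(|\mu+G|)\le t)$. Its derivative at $t=\psi(z)$ is $\ell_\mu(z)=e^{-\mu^2/2}\cosh(\mu z)$. So $\Psi_\mu$ is concave, and both $\Psi_\mu(t)/t$ and
$$H(t)=\frac1{mt}\sum_e\Psi_{\mu_e}(t)$$
are nonincreasing and at least one. For levels in $[2\zeta,1]$, Lemma B.2 therefore gives
$$F_e(t)=(1+O(\gamma))\Psi_{\mu_e}(t),\qquad\bar M(t)=(1+O(\gamma))\,mtH(t),\tag2$$
and, for two or three mutually unlinked pairs,
$$\mathbb P\Big(\bigcap_e\{\pi_e\le t_e\}\Big)=(1+O(\gamma))\prod_eF_e(t_e)+O(\zeta^2).\tag3$$

Let $\mathcal A$ be the event that $|R_e|>\delta/2$ for all strong pairs, $|R_e|\le2\delta$ for all other pairs, and $|R^\circ_e|\le\delta/2$ for all fakes. Lemma B.2 gives $\mathbb P(\mathcal A^c)=O(m\zeta)$. On $\mathcal A$, the strong pairs have p-values below $q/m$ and below every fake p-value. Hence, for all our procedures,
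$$\text{on }\mathcal A,\qquad D\ge k\quad\text{whenever }D>0\text{ or }k\ge1/q.\tag4$$

**Lemma B.3 (Variances).** *For $1/m\le t\le1$,*
$$\operatorname{Var}X(t)\le C\{\gamma(mt)^2+mt(1+h^2/m)\}\quad\text{for }X\in\{M_0,P_0,N_0\},$$
$$\operatorname{Var}X(t)\le(k+1)^2\,\mathbb EX(t)+C\gamma\bar M(t)^2\quad\text{for }X\in\{M,P,N\}.$$

*Proof.* For $e\ne f$, let $\kappa(a,b)=\operatorname{Cov}(1\{\pi_e\le a\},1\{\pi_f\le b\})$. By conditioning on the fakes, the covariances of the corresponding summands of $M$, $P$ and $N$ are
$$\kappa(t,t),\qquad\mathbb E\,\kappa(t\wedge\pi_e^\circ,t\wedge\pi_f^\circ),\qquad\mathbb E\big[\kappa(\pi_e^\circ,\pi_f^\circ)1\{\pi_e^\circ\vee\pi_f^\circ\le t\}\big].$$
Fakes below $2\zeta$ contribute $O(\zeta)=O(\gamma t^2)$, so consider $a,b\in[2\zeta,t]$.

For unlinked pairs, (3) gives $\kappa(a,b)\le C\gamma F_e(t)F_f(t)$.

For linked null pairs, we use the Hermite expansion: even functions of standard normal variables with correlation $r$ have covariance at most $r^2$ times the product of their $L^2$ norms. With Lemma B.2, this gives $\kappa(a,b)\le C(c_{ef}^2t+\gamma t^2)$. Summing, with Lemma B.1 and $p^2\le4m$, proves the first claim.

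For the second claim, bound each linked covariance by the mean of the summand $e$ and use $d_e\le(k+1)^2$. ∎

**Lemma B.4 (Uniformity).** *Let $g(t)$ be $t$ or $t-t^2/2$, and let $1\le x\le m$. Suppose that on $[x/m,1]$ a nondecreasing process satisfies $\mathbb EX\le\lambda mg$ and $\operatorname{Var}X(t)\le A(mt)^2+Bmt$. Then $X\le(\lambda+\varepsilon)mg$ on the whole interval, except with probability $C(AL+B/x)$. Here $C$ depends only on $\varepsilon$ and an upper bound for $\lambda$. If instead $\mathbb EX\ge\lambda mg$, the same holds for $X\ge(\lambda-\varepsilon)mg$.*

*Proof.* Use the $O(L)$ grid points $t_j=\min\{(1+\varepsilon')^jx/m,1\}$. By Chebyshev's inequality, $|X(t_j)-\mathbb EX(t_j)|\le\varepsilon'mt_j$ at all of them, except with probability $\varepsilon'^{-2}\sum_j(A+B/(mt_j))$. Interpolate by monotonicity, using $g(t_{j+1})\le(1+\varepsilon')g(t_j)$ and $t\le2g(t)$, and take $\varepsilon'$ small. ∎

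**Lemma B.5 (Slope).** *There is $c>0$ such that, for all sufficiently small $q$,*
$$\frac{d\log H(t)}{d\log t}\le-c\qquad\text{whenever }q^2\le t\le\sqrt q\text{ and }H(t)\ge q^{-1/3}.$$

*Proof.* The function $\ell=m^{-1}\sum_e\ell_{\mu_e}$ is log-convex with $\ell(0)\le1$. Write $t=\psi(z)$, so that $1\le z^2\le4\log(1/q)$. Then
$$H(t)=\mathbb E[\ell(G)\mid G>z],\qquad\frac{d\log H}{d\log t}=\frac{\ell(z)}{H(t)}-1.$$
If $\ell(z)\le H(t)/2$, we are done. Otherwise $\log\ell(z)\ge\frac14\log(1/q)\ge z^2/16$, and log-convexity gives $\ell(z+u)\ge\ell(z)(1+uz/16)$ for $u\ge0$. Since $z\,\mathbb E[G-z\mid G>z]$ is bounded away from zero for $z\ge1$, the ratio $H(t)/\ell(z)$ is bounded away from one. ∎

### B.2 Proof of Theorem 3.1

We may assume that $q$ is small and that $qm\ge1$. Steps 1 and 2 are written for KO+ and then checked for BH.

*Step 1: Many discoveries.* We show that $\mathbb EV\le8qm$, so that the event $D>m/4$ contributes at most $32q$ to the FDR.

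Let $j=\lceil qm\rceil$, so that $N(T)<j$. Consider the $\lceil m_0/2\rceil$ null pairs with the largest p-values. If there are fewer than $j$ of them, then $V\le2j$. Otherwise, let $\theta$ be the $j$-th smallest of their fake p-values. It is independent of $S$, and $\mathbb E\theta\le2j/m_0$.

If $T<\theta$, then $V\le M_0(\theta)$. If $T\ge\theta$, one of the $j$ pairs with these smallest fakes is positive. Its p-value is below $\theta$, so $M_0(\theta)\ge m_0/2\ge V/2$. Hence $\mathbb EV\le2m_0\mathbb E\theta\le8qm$.

*Step 2: Localizing the threshold.* Let $r_0=k\vee q^{-1}$, and let $r$ range over the $O(L)$ values $r_0,2r_0,4r_0,\dots$ up to $m/4$. By (4), $D=0$ or $D\ge r_0$, except with probability $O(q)$.

Let $\mathcal H$ be the $\lceil m/2\rceil$ pairs with the largest p-values. Let $\Theta\ge8$ be the smallest integer such that
$$\#\{e\in\mathcal H:\pi_e^\circ\le t\}\ge mt/4\quad\text{and}\quad M^\circ(t)\le2mt\qquad\text{for all }\Theta/m\le t\le1.$$
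Given $S$, the fake p-values are independent and uniform, so $\Theta$ is independent of $S$. Chernoff's bound on a geometric grid gives $\mathbb P(\Theta>y)\le Ce^{-cy}$. We discard the event $\Theta>q^{-1/2}$ and put $\theta_r=\Theta qr/m\in[1/m,\sqrt q]$.

If $r\le D<2r$ and $D\le m/4$, we claim that
$$T<\theta_r,\qquad r\le M(\theta_r)\le5\Theta r.\tag5$$
Indeed, $M(T)\le2D\le m/2$, so all p-values in $\mathcal H$ exceed $T$. If $T\ge\theta_r$, it would follow that $N(T)\ge m\theta_r/4>qD$, which is impossible. Thus $T<\theta_r$ and $M(\theta_r)\ge D\ge r$.

By maximality of $T$, either $P(\theta_r)=D$ or $qP(\theta_r)<1+N(\theta_r)$. Since $N(\theta_r)\le2\Theta qr$ and $qr\ge1$, both cases give $P(\theta_r)\le3\Theta r$. This proves (5).

For floored BH, Step 1 follows from $V\le M_0(q)$. Display (5) holds with $\Theta=8$, because $M(\theta_r)\ge8r$ would imply $D\ge8r$.

We now condition on $\Theta$. It suffices to show that $\mathbb E\max_rX_r\le C\Theta^2q$, where
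$$X_r=r^{-1}M_0(\theta_r)\,1\{r\le M(\theta_r)\le5\Theta r\}.$$

*Step 3: The case $k\le qm$.* We have $X_r\le2\Theta q+(M_0(\theta_r)-2m\theta_r)_+/r$. Apply $(y-b)_+\le y^2/(4b)$ with $y=M_0(\theta_r)-m_0\theta_r$ and $b=m\theta_r$. Lemma B.3 then gives
$$\mathbb E\max_rX_r\le2\Theta q+C\sum_r\Big(\gamma\Theta q+\frac{1+k^2/m}r\Big)\le C\Theta q.$$

*Step 4: The case $k>qm$.* Now $\theta_r\ge q^2$ and $r_0^2\ge k/q>m$. In particular, Lemma B.1 gives $\sum_ed_e\le Cr_0^2$.

Call $r$ *critical* if $r/2\le\bar M(\theta_r)\le10\Theta r$. By (2), a critical $r$ has
$$q^{-1/3}\le\frac1{4\Theta q}\le H(\theta_r)\le\frac{20}q.$$
Since $H$ is monotone, Lemma B.5 applies between any two critical levels. So there are $O(\log\Theta)$ critical values of $r$, and each has $\mathbb EX_r\le\Theta q$.

Fix a noncritical $r$ and write $\theta=\theta_r$. Then $X_r>0$ forces
$$|M(\theta)-\bar M(\theta)|\ge y:=(r\vee\bar M(\theta))/2.$$
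For a null pair $e$, let
$$Y_e=\sum_{f\text{ not linked to }e}\big(1\{\pi_f\le\theta\}-F_f(\theta)\big).$$
It differs from $M(\theta)-\bar M(\theta)$ by at most $d_e$.

Expand $\mathbb E[1\{\pi_e\le\theta\}Y_e^2]$ as a sum over $f,f'$. A term with $f,f'$ linked is at most $\theta$. In every other term, $e,f,f'$ are mutually unlinked, and (3) bounds it by $C\gamma\theta F_f(\theta)F_{f'}(\theta)$. Thus
$$\mathbb E[1\{\pi_e\le\theta\}Y_e^2]\le C\theta\,(r_0^2+\gamma\bar M(\theta)^2).$$
At most $Cr_0^2/y\le Cmr_0^2/y^2$ pairs have $d_e>y/2$. For the other null pairs, $X_r>0$ implies $|Y_e|\ge y/2$. Markov's inequality now gives
$$\mathbb EX_r\le\frac{Cm\theta}r\cdot\frac{r_0^2+\gamma\bar M(\theta)^2}{y^2}\le C\Theta q\Big(\frac{r_0^2}{r^2}+\gamma\Big).$$
These bounds sum to at most $C\Theta q$. ∎

### B.3 Proof of Theorem 3.2

**Part (i).** Put $\varepsilon'=\varepsilon/8$ and $x=\varepsilon'(k\vee a)$. We may assume that $a\le m$ and $x\ge1$, since the claim is otherwise trivial. The counts $P_0(t)$ and $N_0(t)$ both have mean $m_0(t-t^2/2)$. By Lemmas B.3 and B.4, the event $\mathcal A$ holds and
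$$P_0(t)\le N_0(t)+2\varepsilon'mt,\qquad M_0(t)\le(1+\varepsilon')mt,\qquad M^\circ(t)\ge mt/2$$
for all $t\in[x/m,1]$, except with probability $C_\varepsilon\{\gamma L+(1+h^2/m)/x\}$. This has the claimed order, because $h^2/m\le\eta k$ and $Le^{-3L}\le1/a$.

On this event, suppose that $D\ge a$. Then $D\ge k\vee a$ by (4).

- If $T<x/m$, then $V\le M_0(x/m)\le2\varepsilon'D$.
- If $T\ge x/m$, then KO and KO+ have $mT\le2M^\circ(T)\le4D$, so $V\le N(T)+8\varepsilon'D\le(q+\varepsilon)D$.
- If $T\ge x/m$, then BH has $V\le(1+\varepsilon')qD$.

**Part (ii).** By (i), the claim holds along any subsequence on which $D\to\infty$ in probability. By (4), this covers $k\to\infty$. We may therefore pass to a subsequence on which $k$ is constant and $H(x/m)$ converges in $[1,\infty]$ for every positive integer $x$. Let $\lambda$ be the infimum of these limits. Constants may now depend on $k$, $q$ and $\lambda$.

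*Step 1: If $\lambda\ge1/q$, then $D\to\infty$ in probability.* Fix an integer $x\ge1$ and a number $b\ge1$. Since $\bar M(x/m)\ge x/q-o(1)$, Lemma B.3 and Chebyshev's inequality show that
$$M(x/m)\ge x/q-b\sqrt x\tag6$$
fails with probability at most $C/b+o(1)$.

With probability tending to one, none of the $\lceil x/q\rceil$ pairs with the smallest p-values has a fake p-value below $x/m$. In that case, (6) and
$$M^\circ(x/m)\le x-(b+1)\sqrt x\tag7$$
together imply $1+N(x/m)\le qP(x/m)$ and $D\ge x/q-b\sqrt x$.

Use the levels $x=y,y^2,\dots,y^J$. By Markov's inequality, (6) holds at half of them or more, except with probability $2C/b+o(1)$. The variables $(M^\circ(x/m)-x)/\sqrt x$ are independent of $S$. As $p\to\infty$ and then $y\to\infty$, they converge jointly to independent standard normals.

The limiting probability that no level satisfies both (6) and (7) is thus at most $2C/b+\Phi(b+1)^{J/2}$. Taking $b$ large and then $J$ large proves the claim.

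*Step 2: If $\lambda<1/q$, then $mT$ is tight.* Choose $\lambda'\in(\lambda,1/q)$ and $x_0$ such that eventually $H(x_0/m)\le\lambda'$. By (2), $\bar M(t)\le(\lambda'+o(1))mt$ for $t\ge x_0/m$.

For each $c>0$, we have $\Psi_c(t)/t\to\infty$ as $t\to0$, and $\Psi_\mu$ increases with $|\mu|$. So the fraction of pairs with $|\mu_e|\ge c$ tends to zero. Hence $\bar M(t)/m\to t$ uniformly. With $g(t)=t-t^2/2$, we obtain, uniformly for $t\ge x_0/m$,
$$\mathbb EP(t)=(1-t)\bar M(t)+\int_0^t\bar M\le(\lambda'+o(1))\,mg(t),$$
$$\mathbb EN(t)=\int_0^t(m-\bar M)=(1+o(1))\,mg(t).$$
Since $q\lambda'<1$, Lemmas B.3 and B.4 give $\limsup\mathbb P(T>x/m)\le C/x$ for $x\ge x_0$.

It remains to fix $x\ge x_0$ and prove the claim for KO+ with thresholds restricted to $t\le\tau:=x/m$.

*Step 3: Swapping a null pair with its fake.* Let $e=\{i,j\}$ be null, and let $K_e$ be the corresponding $2\times2$ block of $K$. Vary $S_{ij}=S_{ji}$ while fixing all other entries. The Schur complement $K_e^{-1}$ keeps its diagonal, so $R_e$ is affine in $S_{ij}$ and $\det S$ is proportional to $1-R_e^2$.

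The Wishart density is proportional to $\det(S)^{(\nu-2)/2}e^{-\operatorname{tr}(\Omega S)/2}$, and $\Omega_{ij}=0$. So $R_e$ has the law of a fake, conditionally on the other entries. The map $\sigma_e$ that exchanges $R_e$ and $R_e^\circ$ by changing only this entry of $S$ therefore preserves the joint law of the data and the fakes.

Suppose that $\mathcal A$ holds and that $e$ shares no node with a strong pair. We claim that $\sigma_e$ changes each other p-value $\pi_f$ to some
$$\pi_f'\simeq\pi_f.\tag8$$
Rescale so that $K$ has unit diagonal. Block inversion gives
$$K'-K=B(K_e'-K_e)B^\top,\qquad K_e'=\frac{1-R_e^2}{1-R_e^{\circ2}}\begin{pmatrix}1&-R_e^\circ\\-R_e^\circ&1\end{pmatrix},$$
where $B$ consists of columns $i,j$ of $K$, multiplied on the right by $K_e^{-1}$.

Rows $i,j$ of $B$ form the identity, and its other rows are $O(\delta)$. The matrix $K_e'-K_e$ is $O(\delta)$, with diagonal $O(\delta^2)$. Hence all entries of $K$ other than $K_{ij}=K_{ji}$ change by $O(\delta^2)$. So $Z_f$ changes by $O(L/\sqrt\nu)$, and (8) follows from (1) and Lemma B.2.

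*Step 4: Counting.* List the pairs with $\pi_e\wedge\pi_e^\circ\le\tau$ in increasing order of this value, and record their signs as a word. Call a prefix *admissible* if $1+\#\text{minus}\le q\,\#\text{plus}$. If $e$ is a plus in the longest admissible prefix, let $\phi_e=1/(1+\#\text{minus in that prefix})$. Otherwise let $\phi_e=0$. The restricted procedure satisfies
$$\mathrm{FDR}\le q\,\mathbb E\sum_{e\text{ null}}\phi_e=q\,\mathbb E\sum_{e\text{ null}}\phi_e\circ\sigma_e.$$
Only minus letters contribute to the last sum. It is thus at most $M^\circ(\tau)$, which has bounded second moment. It suffices to show that the sum is at most one with probability tending to one.

Call a fake *small* if $\pi_e^\circ\le\tau$. For any fixed $C$, the following hold with probability tending to one:

- The event $\mathcal A$ occurs.
- Every small fake exceeds $m^{-2}$, and its pair shares no node with a strong pair.
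- No p-value lies within a factor $1\pm C\gamma$ of $\tau$ or of a small fake.

For the second statement, note that only $O(p)$ pairs meet a strong pair. For the third, the small fakes are independent of $S$ and have expected number $x$. By (2), each window contains $O(\gamma xH(\tau))=o(1)$ p-values in expectation.

On this event, (8) shows that applying $\sigma_e$ to a null minus letter flips that letter and leaves the rest of the word unchanged.

Suppose that two letters contribute to the sum. The longer of their two prefixes contains both letters, so it is admissible after either flip. By maximality, the two prefixes coincide. Thus all contributing letters lie in one prefix, and each contributes the reciprocal of the original number of minus letters in it. The sum is at most one.

**Part (iii).** Along a subsequence with $\eta\to0$, use (ii). Along a subsequence with $\eta\ge c>0$, the inequality $\eta\le k/m+\delta^2$ and (4) give $\mathbb P(D\le s_pm)\to0$. ∎

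### B.4 Proof of Theorem 3.3

*Step 1: The network.* Put $w=s/3$ and $c=qw/(1-q)$. Define $z_0$ by $\psi(z_0)=\sqrt{12}\,c$, and put $\mu=2z_0$. Take disjoint sets $A,B$ of $\lfloor\sqrt w\,p\rfloor$ nodes each, and split $B$ into halves $B_0,B_1$.

Let $\epsilon=\nu^{-1/2}$ and $\beta=-\mu/\sqrt{\nu(1-\epsilon)}$. For orthonormal vectors $a,b,b_1,\dots,b_p$, let $\Omega$ be the Gram matrix of
$$u_i=\begin{cases}\sqrt{1-\epsilon}\,a+\sqrt\epsilon\,b_i&i\in A,\\ \sqrt{1-\epsilon}\,b+\sqrt\epsilon\,b_i&i\in B_0,\\ \sqrt{1-\epsilon}\,b+\beta a+\sqrt{\epsilon-\beta^2}\,b_i&i\in B_1,\\ b_i&\text{otherwise.}\end{cases}$$
For large $p$, it is positive definite with unit diagonal. Its edge density tends to $3w=s$.

*Step 2: The limit $p\to\infty$.* Let $\xi$ be standard normal, and put $u=\psi(|\xi|)$ and $v=\psi(|\xi+\mu|)$. The empirical laws of the p-values converge jointly in distribution as follows.

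| Pairs | Share | Status | Limiting law |
|---|---|---|---|
| within $A$ or within $B$ | $2w$ | edges | point mass at $0$ |
| $A\times B_0$ | $w$ | null | point mass at $u$ |
| $A\times B_1$ | $w$ | edges with $\mu_e=\mu$ | point mass at $v$ |
| all others | $1-4w$ | null | uniform |

The first row follows from $\mathbb P(\mathcal A)\to1$. The next two follow from Lemma B.2, since all correlations within $A\times B$ tend to one uniformly. The last follows from (3), since a pair containing an isolated node is linked only to pairs through that node.

Given $S$, the fakes are independent. So, with $g(t)=t-t^2/2$, the counts $P_0/m$, $P/m$ and $N/m$ have the weak limits
$$P_0^*(t)=(1-4w)g(t)+w(1-u)1\{u\le t\},$$
$$P^*(t)=P_0^*(t)+2w+w(1-v)1\{v\le t\},$$
$$N^*(t)=(1-4w)g(t)+w(u\wedge t)+w(v\wedge t).$$

The function $\Delta=qP^*-N^*$ decreases strictly, apart from upward jumps at $u$ and $v$. It is positive at $0$ and, for small $w$, negative on $[5c,1]$. Let $T^*$ be its last zero.

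Unless $\Delta(u)=0$ or $\Delta(v)=0$, the function $\Delta$ changes sign continuously at $T^*$ and is bounded away from zero on closed intervals to its right. Outside this exceptional event, $T$ converges to $T^*$. Since $N^*(T^*)=qP^*(T^*)$, the FDP converges to
$$\frac{P_0^*(T^*)}{P^*(T^*)}=q+\frac w{P^*(T^*)}\Big[(1-u)1\{u\le T^*\}-u\wedge T^*-v\wedge T^*\Big].\tag9$$

*Step 3: Expansion as $w\to0$.* Constants may now depend on $q$. Let $J(t)=2+1\{u\le t\}+1\{v\le t\}$. For $t\le5c$,
$$\Delta(t)=(1-q)\{cJ(t)-t\}+O(w^2).$$
With $J=J(T^*)$, this gives
$$T^*=cJ\,(1+O(w)),\qquad P^*(T^*)=\frac{wJ}{1-q}\,(1+O(w)).$$

The exceptional event requires $u$ or $v$ to lie within $O(w^2)$ of $3c$ or $4c$. The variable $u$ is uniform. Near those points, $v$ has density $\ell_{2z_0}(z_0+O(1/z_0))=O(1)$. So the exceptional event has probability $O(w^2)$.

The term $u\wedge T^*$ in (9) costs at most $wT^*/P^*(T^*)=qw+O(w^2)$. The term $v\wedge T^*$ costs $o(w)$ in expectation, because $v/c\to0$ in probability and $T^*\le5c$.

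For the remaining term, write $u=cy$ with $0<y<5$. The sign of $\xi$ is fair and independent of $u$, and $|\xi|=z_0+O(1/z_0)$ for fixed $y$.

- If $\xi>0$, then $v/c\to0$. In the limit, $u\le T^*$ exactly when $y<4$, and then $J=4$.
- If $\xi<0$, then $|\xi|$ and $\xi+\mu$ lie symmetrically around $z_0$. Since $(\log\psi)''$ is bounded, $uv/\psi(z_0)^2\to1$, so $v/c\to12/y$. Again $u\le T^*$ exactly when $y<4$. Now $J=3$ for $y<3$, and $J=4$ for $3<y<4$.

By dominated convergence,
$$\mathbb E\Big[\frac{1\{u\le T^*\}}J\Big]=\frac c2\Big(\frac44+\frac33+\frac14\Big)+o(w)=\frac98\,c+o(w).$$
Substituting into (9), and using $(1-q)c=qw$, we find
$$\liminf_{p\to\infty}\mathrm{FDR}\ge q+\frac98\,qw-qw-o(w)=q\Big(1+\frac s{24}\Big)-o(s).$$
This is at least $q(1+s/25)$ for all sufficiently small $s$. ∎
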